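# The Pass Complexity of Minimum-Area Enclosing Ellipsoidal Cylinders at Moderate Accuracy: Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many passes over $m$ points in $\mathbf{R}^n$ are needed to approximate the enclosing ellipsoidal cylinder of least $k$-dimensional cross-section or, dually, an optimal design for $k$ out of $n$ regression parameters. Accuracy $\epsilon$ means an error of $k\epsilon$ in the log-determinant. We give a randomized algorithm that, on every instance, uses memory polynomial in $n$, $1/\epsilon$, $\ln m$ and the word length, and makes

$$\min\left\{\left(\frac{n}{k\epsilon}\right)^{1/2},\ \left(\frac{n}{k\epsilon^2}\right)^{1/3}\right\}$$

passes, up to logarithmic factors. We prove that no algorithm with $m^{1/6}$ bits of memory improves on this by more than logarithmic factors. The lower bound holds for every $k\le n$, provided that $m$ exceeds a fixed polynomial in $n$ and $\epsilon_0/k\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant.

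## 1 Introduction

The minimum-area enclosing ellipsoidal cylinder (MAEC) problem asks for a cylinder around $m$ given points of $\mathbf{R}^n$ whose section by a fixed $k$-dimensional subspace is an ellipsoid of least volume. Its dual is the $D_k$-optimal design problem, in which $k$ parameters are of interest and the other $n-k$ are a nuisance; see Silvey and Titterington [16] and Atwood [4]. The case $k=n$ is the minimum-volume enclosing ellipsoid (MVEE) problem, and the case $k=1$ is $\ell_\infty$ regression.

Methods for large instances sweep through the data once per iteration to evaluate a variance function. Ahipaşaoğlu and Todd [1] analyzed such a method, of Frank-Wolfe type, assuming that the iterates stay nonsingular and that their variances stay bounded. Their iteration bound increases with $k$, yet in their experiments the problem became easier as $k$ grew. This raises the question of how many sweeps the problem itself requires.

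We determine this number up to logarithmic factors, for algorithms with small memory, large $m$, and $\epsilon_0/k\le\epsilon\le\epsilon_0$ (Theorem 2.1). It is

$$R=R(n,k,\epsilon):=\min\left\{\left(\frac{n}{k\epsilon}\right)^{1/2},\ \left(\frac{n}{k\epsilon^2}\right)^{1/3}\right\}.$$

At a fixed small accuracy, $R$ has order $(n/k)^{1/3}$, so the trend observed in [1] is a property of the worst case as well. The dependence on the accuracy changes from $\epsilon^{-2/3}$ to $\epsilon^{-1/2}$ as $\epsilon$ falls below $k/n$. The upper bound holds for all $\epsilon\le1$ and allows singular optimal designs. The lower bound places no restriction on what is computed during a pass.

The closest earlier results concern the two extreme cases. For $k=n$, the iteration of Cohen, Cousins, Lee and Yang [7] can be run in $O(\epsilon^{-1}\ln(m/n))$ passes. This was shown by Woodruff and Yasuda, who asked whether fewer passes suffice or many are necessary [17, Question 3.4]. For approximation in volume, a weaker requirement than the variance bound of [7], and in the range above, the answer is $\epsilon^{-1/2}$ up to logarithms.

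For $k=1$, Jambulapati, Liu and Sidford [11], following the line begun by Christiano et al. [5], need about $n^{1/3}\epsilon^{-2/3}$ linear solves. Our upper bound reduces to their rate in that case. For general $k$, the streaming form of Clarkson's algorithm [6] due to Assadi, Karpov and Zhang [3] takes a number of passes proportional to the number of variables, here of order $nk$. The lower bounds in [3] concern fixed dimension.

Section 2 formulates the problem and states the main theorem. The algorithm is given in Section 3 and analyzed in Section 4. Section 5 proves the lower bound, and Section 6 discusses what remains open. Two technical arguments are left to the appendix.

## 2 Problem formulation and duality

### 2.1 Problem definition

Let the columns $x_i=(z_i;y_i)$ of $X=\begin{bmatrix}Z\\Y\end{bmatrix}\in\mathbf{R}^{n\times m}$ span $\mathbf{R}^n$, where $y_i\in\mathbf{R}^k$, $z_i\in\mathbf{R}^r$ and $r:=n-k$. We write a central cylinder as $\{(z;y):\|Ay+Bz\|\le1\}$, with $A$ symmetric positive definite. The area of its section by $z=0$ is proportional to $1/\det A$, so the MAEC problem is

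$$(P)\qquad f^*:=\min_{A\succ0,\,B}\ f(A):=-2\ln\det A\quad\text{subject to}\quad\|Ay_i+Bz_i\|\le1,\quad i=1,\dots,m.$$

Setting $H'=kA^2$ and $E=A^{-1}B$ gives the formulation in [1], with the objective shifted by $k\ln k$.

For a positive vector $u\in\mathbf{R}^m$, let $U:=\mathrm{Diag}(u)$ and

$$P(u):=ZUZ^T,\qquad E(u):=-YUZ^TP(u)^{-1},\qquad K(u):=YUY^T-E(u)P(u)E(u)^T.$$

When $r=0$, all terms involving $Z$ are omitted. Completing the square shows that, for every $k\times r$ matrix $F$,

$$\sum_iu_i(y_i+Fz_i)(y_i+Fz_i)^T=K(u)+(F-E(u))P(u)(F-E(u))^T.\tag{2.1}$$

Taking $F=E(u')$, we see that for $\lambda>0$,

$$u'\ge\lambda u\quad\Longrightarrow\quad K(u')\succeq\lambda K(u)\ \text{ and }\ P(u')\succeq\lambda P(u).\tag{2.2}$$

### 2.2 Duality and approximate solutions

With $e$ the vector of ones, the dual problem is

$$(D)\qquad\sup_{u>0}\ g(u):=\ln\det K(u)-e^Tu+k.$$

**Lemma 2.1** *If $(A,B)$ is feasible in $(P)$ and $u>0$, then $g(u)\le f(A)$.*

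**Proof:** By (2.1) with $F=A^{-1}B$, we have $\mathrm{Tr}(AK(u)A)\le\sum_iu_i\|Ay_i+Bz_i\|^2\le e^Tu$. Also $\ln\det(AK(u)A)\le\mathrm{Tr}(AK(u)A)-k$. □

**Definition 2.1** *An* $\epsilon$-solution *consists of a feasible $(A,B)$ and a vector $u>0$ with $f(A)-g(u)\le k\epsilon$. An* $\epsilon$-estimate *is a number within $k\epsilon$ of $f^*$.*

Along each ray, $g$ is largest where $e^Tu=k$. Hence the design $u/e^Tu$ obtained from an $\epsilon$-solution attains at least $\exp(-\epsilon)$ times the best possible value of $(\det K)^{1/k}$; this ratio is the usual $D_k$-efficiency. An $\epsilon$-solution provides an $\epsilon$-estimate, and so does the stopping rule of [1].

### 2.3 The main theorem

An algorithm reads the points in a fixed order, possibly several times. It may use randomness, and it produces its answer from its final memory state. We charge only for passes and memory. An instance has *word length* $b$ if its coordinates are multiples of $2^{-b}$ of magnitude at most $2^b$. Let $\epsilon_0:=10^{-5}$.

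**Theorem 2.1** *Let $1\le k\le n\le m$.*

*(a) For $0<\epsilon\le1$, Algorithm 1 below finds an $\epsilon$-solution with probability at least $0.9$ in $O(R\ln^3(2m/\epsilon))$ passes. Its memory is polynomial in $n$, $1/\epsilon$, $b$ and $\ln m$.*

*(b) There are absolute constants $c,C>0$ with the following property. Let $\epsilon_0/k\le\epsilon\le\epsilon_0$ and $m\ge(2n)^C$. Suppose that an algorithm with at most $m^{1/6}$ bits of memory finds an $\epsilon$-estimate with probability at least $2/3$ on every instance of word length at most $C\ln m$. Then it makes at least $cR/\ln^3m$ passes.*

In (a), $u$ is returned as a common weight together with a short list of exceptions. When $m$ is at least a sufficiently large power of $2n$, the algorithm in (a) obeys the memory limit in (b).

## 3 The algorithm

### 3.1 Regularized variances

With $K$, $E$ and $P$ evaluated at $u$, define

$$\omega_i(u):=(y_i+Ez_i)^TK^{-1}(y_i+Ez_i),\qquad\zeta_i(u):=z_i^TP^{-1}z_i.$$

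For $0<\mu\le1$ we use a compound criterion of the kind introduced by Läuter [12]:

$$\Psi(u):=\ln\det K(u)+\mu\ln\det P(u),\qquad h(u):=\omega(u)+\mu\zeta(u),\qquad\kappa:=k+\mu r.$$

Block inversion gives

$$h_i(u)\le\omega_i(u)+\zeta_i(u)=x_i^T(XUX^T)^{-1}x_i\le1/u_i.\tag{3.3}$$

**Lemma 3.1** *For $u,u'>0$, let $\Delta:=(E(u')-E(u))P(u)(E(u')-E(u))^T$. Then $u^Th(u)=\kappa$ and*

$$\Psi(u')-\Psi(u)\ge\kappa-u^Th(u')+\mathrm{Tr}(K(u')^{-1}\Delta).$$

**Proof:** By (2.1),

$$u^Th(u')=\mathrm{Tr}\big(K(u')^{-1}(K(u)+\Delta)\big)+\mu\,\mathrm{Tr}\big(P(u')^{-1}P(u)\big).$$

This equals $\kappa$ if $u'=u$. In general, use $\mathrm{Tr}(K(u')^{-1}K(u))\ge k+\ln\det K(u)-\ln\det K(u')$ and the corresponding inequality for $P$. □

In particular, $\Psi$ is concave with gradient $h$. The last term of the lemma is a gain that comes from moving the axes of the cylinder.

### 3.2 Algorithm with sampling and averaging

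Each iteration shrinks all the weights by a fixed factor, as a Frank-Wolfe step does, and then adds weight nearly optimally on a random sample. This is a contracting-point step in the sense of [8]. The sample is drawn by Clarkson's doubling rule [6]. As in Assadi's matching algorithm [2], the rule ensures that each constraint is violated only a few times.

Those violations can be very large. We therefore widen each cylinder in the directions in which its axes have recently moved, and then average the cylinders. The gain in Lemma 3.1 pays for the widening.

Set

$$L:=\lceil\log_2(8m/\epsilon)\rceil,\qquad\mu:=\frac{k\epsilon}{12nL},\qquad\eta:=\frac{\epsilon}{16m}.$$

Let $\theta$ be the largest reciprocal of a positive integer for which

$$64L^3\theta^2\le\mu\qquad\text{or}\qquad512L^4\theta^3\le\mu\epsilon.\tag{3.4}$$

Since $\mu\le\epsilon\le1$, either alternative gives $L^2\theta^2\le\epsilon/64$. Consequently

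$$L\theta\le1/8,\qquad(1-\theta)^{-L}\le1+2L\theta\le2.\tag{3.5}$$

The number of iterations is $N:=L/\theta=O(RL^3)$. Put $\beta:=1/(4L\theta)$ and

$$\Pi_t:=(1-\theta)^{N-t},\qquad\pi_0:=\Pi_0,\qquad\pi_t:=\theta\Pi_t\quad(1\le t\le N).$$

Then $\pi_0+\dots+\pi_t=\Pi_t$, $\Pi_N=1$, and $\exp(-2L)\le\Pi_0\le\epsilon/(8m)$. We write $K_t,E_t,P_t,\Psi_t$ for the quantities at the iterate $u^t$, and

$$\Delta_t:=(E_t-E_{t-1})P_{t-1}(E_t-E_{t-1})^T.$$

> **Algorithm 1:** Computes an $\epsilon$-solution.
>
> **Step 0.** Set $u^0:=e$ and $t:=1$. Compute $XX^T$ in one pass.
>
> **Step 1.** Let $c_i$ be the number of $j<t$ with $h_i(u^j)>1$. In one pass, draw a sample $S_t$ of $O(n^2N\ln(nN))$ independent indices, with probabilities proportional to $2^{c_i}$.
>
> **Step 2.** Choose $v^t\ge0$, supported on $S_t$, so that $u^t:=(1-\theta)u^{t-1}+v^t$ satisfies $h_i(u^t)\le1$ for $i\in S_t$, and $h_i(u^t)\ge1-\eta$ whenever $v_i^t>0$. If $t<N$, increase $t$ by one and go to Step 1.
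>
> **Step 3.** For $0\le t\le N$, let $\hat K_t:=K_t+\beta\sum_{j=\max\{1,t-L+1\}}^t\Delta_j$. Return $u^N$ and
> $$[\,B\ \ A\,]:=\frac1{1+\epsilon/8}\sum_{t=0}^N\pi_t\hat K_t^{-1/2}[\,E_t\ \ I\,].$$

Step 2 is always possible. Since $\Psi$ grows only logarithmically, $\Psi((1-\theta)u^{t-1}+v)-e^Tv$ attains its maximum over the nonnegative $v$ supported on $S_t$. The optimality conditions give the stated requirements, even with $\eta=0$. The step uses only the sample and the matrix $XU^{t-1}X^T$. Section 7.1 gives the finite-precision details.

By (3.3), a weight that receives an addition is at most $1/(1-\eta)$ afterwards. Hence

$$\Pi_0e\le u^t\le2e\qquad(0\le t\le N).\tag{3.6}$$

## 4 Convergence analysis of the algorithm

Call iteration $t$ *bad* for point $i$ if $h_i(u^t)>1$, and *good* otherwise. By (3.3), iteration $0$ is good for every point.

**Lemma 4.1** *With probability at least $0.9$, every point has at most $L$ bad iterations.*

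**Proof:** We use the theorem of Haussler and Welzl [10]. For a set system of VC dimension $d$, a sample of $O(dN\ln(dN)+N\ln(1/\delta))$ independent draws meets every set of probability at least $1/N$, except with probability $\delta$. The sets $\{i:x_i^THx_i>1\}$, for symmetric $H$, have VC dimension $O(n^2)$. Take $\delta=1/(10N)$.

The set of points for which $t$ is bad has this form and misses $S_t$. So, with probability at least $0.9$, each iteration multiplies $\sum_i2^{c_i}$ by at most $1+1/N$. The final sum is then at most $3m\le2^L$. □

### 4.1 The duality gap

Let $d_t:=\mathrm{Tr}(K_t^{-1}\Delta_t)$. We compare both objective values with

$$\Phi:=\sum_{t=0}^N\pi_t\ln\det K_t+\sum_{t=1}^N\Pi_{t-1}d_t.$$

**Lemma 4.2** $g(u^N)\ge\Phi-k\epsilon/2$.

**Proof:** Step 2 and Lemma 3.1 give

$$(1-\theta)(u^{t-1})^Th(u^t)=\kappa-(v^t)^Th(u^t)\le\kappa-(1-\eta)e^Tv^t.$$

Apply Lemma 3.1 to $u=u^{t-1}$ and $u'=u^t$, and multiply by $\Pi_{t-1}=(1-\theta)\Pi_t$:

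$$\Pi_{t-1}(\Psi_t-\Psi_{t-1})\ge-\pi_t\kappa+(1-\eta)\Pi_te^Tv^t+\Pi_{t-1}d_t.$$

The left sides sum to $\Psi_N-\sum_{t=0}^N\pi_t\Psi_t$. Moreover $\sum_t\Pi_tv^t=u^N-\Pi_0e$ and $e^Tu^N\le2m$. Therefore

$$\Psi_N-e^Tu^N+\kappa\ge\sum_{t=0}^N\pi_t\Psi_t+\sum_{t=1}^N\Pi_{t-1}d_t-\Pi_0m-2m\eta.$$

By (3.6), $\ln\det P_N-\ln\det P_t\le r(2L+1)$. Substituting the definitions of $\Psi$ and $\kappa$, we obtain

$$g(u^N)\ge\Phi-\mu r(2L+2)-\Pi_0m-2m\eta.$$

The three error terms are at most $k\epsilon/4$, $\epsilon/8$ and $\epsilon/8$. □

**Lemma 4.3** $f(A)\le\Phi+k\epsilon/4$.

**Proof:** Concavity of $\ln\det$ gives $f(A)\le\sum_t\pi_t\ln\det\hat K_t+k\epsilon/4$. If $\Delta_j$ occurs in $\hat K_t$, then $K_t\succeq K_j/2$ by (2.2) and (3.5). Thus, summing over these $j$,

$$\ln\det\hat K_t-\ln\det K_t\le\beta\sum_j\mathrm{Tr}(K_t^{-1}\Delta_j)\le2\beta\sum_jd_j.$$

Each $j$ occurs for at most $L$ values of $t$, and for those $\pi_t\le2\theta\Pi_{j-1}$. The total coefficient of $d_j$ is therefore at most $4\beta L\theta\,\Pi_{j-1}=\Pi_{j-1}$. □

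### 4.2 Feasibility of the averaged cylinder

The two terms of $R$ arise in the next proof, from the two ways of bounding a square root.

**Lemma 4.4** *If point $i$ has at most $L$ bad iterations, then $\|Ay_i+Bz_i\|\le1$.*

**Proof:** Drop the index $i$, and write $\zeta_t:=\zeta_i(u^t)$ and $\rho_t:=\|\hat K_t^{-1/2}(y+E_tz)\|$. It suffices to show that $\sum_t\pi_t(\rho_t-1)\le\epsilon/8$. Let

$$\sigma:=\sum_{t\text{ good}}\pi_t\zeta_t.$$

For good $t$ we have $\rho_t^2\le1-\mu\zeta_t$. So the good iterations contribute at most $-\mu\sigma/2$.

Let $t$ be bad, and let $s$ be the last good iteration before it. Then $t-s\le L$. For any $p\in\mathbf{R}^k$,

$$\begin{aligned}p^T(y+E_tz)&=p^T(y+E_sz)+\sum_{j=s+1}^tp^T(E_j-E_{j-1})z\\&\le\sqrt{p^TK_tp}\,\sqrt{1+2L\theta}+\sum_{j=s+1}^t\sqrt{\beta p^T\Delta_jp}\,\sqrt{\zeta_{j-1}/\beta}.\end{aligned}$$

Here we used $K_t^{-1}\preceq(1+2L\theta)K_s^{-1}$ and the fact that $s$ is good. In the sum, $\zeta_{j-1}\le2\zeta_s$. The Cauchy-Schwarz inequality now gives $\rho_t^2\le1+2L\theta+8L^2\theta\zeta_s$, and hence

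$$\rho_t-1\le L\theta+\min\left\{4L^2\theta\zeta_s,\ L\sqrt{8\theta\zeta_s}\right\}.\tag{4.7}$$

Next we bound $\zeta_s$ in terms of $\sigma$. For $j\le s$, (2.2) gives $\zeta_j\ge(\Pi_j/\Pi_s)\zeta_s$. Also $\sum_{j\le s}\pi_j\Pi_j\ge\Pi_s^2/2$, and the bad $j$ contribute at most $L\theta\Pi_s^2\le\Pi_s^2/4$ to this sum. Therefore

$$\sigma\ge\Pi_s\zeta_s/4\ge\Pi_t\zeta_s/8.$$

Multiply (4.7) by $\pi_t=\theta\Pi_t$, use this bound and $\Pi_t\le1$, and sum over the bad iterations. Adding the good ones, we find

$$\sum_t\pi_t(\rho_t-1)\le L^2\theta^2+\min\left\{32L^3\theta^2\sigma,\ 8L^2\theta^{3/2}\sqrt\sigma\right\}-\frac{\mu\sigma}2.$$

Under the first alternative in (3.4), the last two terms have a nonpositive sum. Under the second, maximizing over $\sigma$ bounds their sum by $32L^4\theta^3/\mu\le\epsilon/16$. Finally, $L^2\theta^2\le\epsilon/64$. □

**Proof of Theorem 2.1(a):** The algorithm makes $N+1=O(RL^3)$ passes. By Lemmas 4.1 and 4.4, its cylinder is feasible with probability at least $0.9$. By Lemmas 4.2 and 4.3, the gap is at most $3k\epsilon/4$. Section 7.1 bounds the memory and shows that rounding adds at most $k\epsilon/4$. □

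## 5 Lower bounds

We reduce a pointer-chasing problem to the estimation of $f^*$. The notation introduced in Sections 3 and 4 is no longer in force. We assume the hypotheses of Theorem 2.1(b), with $C$ large. After increasing $\epsilon$ by a factor of at most two, we may assume that $1/\epsilon$ is an integer. At least one pass is always needed, so we may also assume that $R/\ln^3m$ exceeds any given constant.

### 5.1 Pointer chasing

Let $\ell:=\lceil5\ln m\rceil$, and let $M$ be the largest power of two not exceeding $m^{1/5}$. The elements of $V:=\mathbf{Z}_M^2$ are called *addresses*. An address is *odd* or *even* according to its second component.

Given independent uniformly random functions $\phi_1,\dots,\phi_J:\mathbf{Z}_M\to\mathbf{Z}_M$, define bijections of $V$ by

$$F_j(i,i'):=(i',\,i+\phi_j(i')).$$

Put $v_0:=(0,0)$ and $v_j:=F_j(v_{j-1})$. The following is a variant of a theorem of Nisan and Wigderson [13]; a proof is in Section 7.2.

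**Lemma 5.1** *Let a stream consist of blocks $J,J-1,\dots,1$, in this order and of fixed lengths. Suppose that block $j$ depends only on $\phi_j$ and on auxiliary random data independent of all the $\phi$'s. An algorithm with $S$ bits of memory and fewer than $J$ passes finds the parity of $v_J$ with probability at most $\frac12+J^2\sqrt{(S+\ell)/M}$.*

The next two subsections prove the following proposition, for $k\le n/2$ and $k>n/2$ respectively.

**Proposition 5.1** *There are an integer $J=\Omega(R/\ell^3)$ with $J=O(n)$, a number $f_0$, and a random list of at most $m$ points spanning $\mathbf{R}^n$, with these properties.*

*(i) Each point depends on auxiliary random data and on at most one $\phi_j$. It is a real multiple of an integer vector with $O(\ell)$-bit entries, and the multiplier lies between $m^{-O(1)}$ and $1$.*

*(ii) For any fixed $\phi_1,\dots,\phi_J$, with probability at least $0.95$, we have $f^*\le f_0$ if $v_J$ is even, and $f^*\ge f_0+4k\epsilon$ if $v_J$ is odd.*

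**Proof of Theorem 2.1(b):** Pad the list with zero vectors to length $m$. Round each multiplier down to $O(\ell)$ binary digits, with relative error at most $\epsilon/4$. This lowers $f^*$ by at most $-2k\ln(1-\epsilon/4)<k\epsilon$ and does not raise it. Arrange the points in blocks as in Lemma 5.1.

The estimate returned by the algorithm then reveals the parity of $v_J$ with probability at least $2/3-0.05>0.6$. On the other hand, $J^2\sqrt{(m^{1/6}+\ell)/M}<0.1$ when $C$ is large. Hence at least $J$ passes are needed. □

### 5.2 The case $k\le n/2$

The points will impose linear inequalities on $B$ that follow the pointers. To use the whole cross-section, successive groups of pointers must act on different coordinates of $y$. However, passing a signal of size $w$ from one coordinate to another incurs a loss of order $w^2$. We therefore combine the groups along a binary tree, by a recursion like Savitch's [15], so that a signal changes coordinates only logarithmically often.

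**Parameters.** Let $\Lambda:=c_1n/(k\epsilon\ell^5)$, where $c_1>0$ is a small absolute constant. Our assumption on $R$ gives $\Lambda\ge1$. Let $q=2^D$ be the largest power of two with

$$(D+1)q\epsilon\le\epsilon_0\qquad\text{and}\qquad q^2\le\Lambda.$$

Then $2q-1\le(D+1)q\le k$, and in particular $D\le\ell$. Set

$$\tau:=\lfloor(\Lambda/q^2)^{1/3}\rfloor,\quad J:=q\tau,\quad\gamma:=\frac1{8(D+1)},\quad\lambda:=1+4\gamma,\quad w:=200q\epsilon\le\frac\gamma{16}.$$

We have $(\Lambda q)^{1/3}/2\le J\le\Lambda=O(n)$. By maximality, either $q>\sqrt\Lambda/2$ or $q=\Omega(1/(\epsilon\ell))$. In both cases $J=\Omega(R/\ell^3)$.

**Labels.** We use the polynomial designs of [14]. Choose a prime $Q\in[\ell/\gamma,2\ell/\gamma]$, so that $Q=O(\ell^2)$. A *label* is an element of $\mathbf{F}_Q^2$. An address $v$ has at most $\ell$ binary digits. Take them as the coefficients of a polynomial over $\mathbf{F}_Q$, with the parity digit as constant term, and let $C_v$ be its graph. Then

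$$|C_v|=Q,\qquad|C_v\cap C_{v'}|\le\gamma Q\quad(v\ne v').$$

The label $l_*:=(0,1)$ lies in $C_v$ exactly when $v$ is odd.

**Trees and wires.** Take $\lfloor k/(2q-1)\rfloor\ge k/(4q)$ complete binary trees with $q$ leaves each. Give every node $\alpha$ of this forest its own coordinate vector $e_\alpha\in\mathbf{R}^k$.

In each tree, distribute $F_1,\dots,F_J$ among the leaves from left to right, so that leaf $\alpha$ receives $\tau$ consecutive maps $F_{\alpha,1},\dots,F_{\alpha,\tau}$. For any node $\alpha$, let $G_\alpha$ be the composition of the maps below it, applied in order. If the first of them is $F_j$, put $v_\alpha:=v_{j-1}$.

For each node $\alpha$, address $v$ and label $l$, there is a *wire* $(\alpha,v,l)$. A leaf has further wires $(\alpha,i,v,l)$ for $1\le i\le\tau$, and we identify $(\alpha,0,v,l)$ with $(\alpha,v,l)$. Every wire $\nu$ receives an independent uniformly random vector $a_\nu\in\{\pm1\}^r$.

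**Points.** The instance consists of the following points $(z;y)$, where $v,v'$ range over all addresses and $l$ over all labels.

1. $(0;e_i)$ for $i\le k$, and $(e_j/n;0)$ for $j\le r$.

2. For each leaf $\alpha$, the points
$$\big(\tau a_{\alpha,i-1,v,l}-\tau a_{\alpha,i,F_{\alpha,i}(v),l}\,;\ e_\alpha\big),\qquad1\le i\le\tau,$$
and also $(a_{\alpha,\tau,v,l};e_\alpha)$ whenever $l\in C_v$.

3. For each node $\alpha$ with left child $\alpha'$ and right child $\alpha''$, the points
$$\Big(a_{\alpha,v,l}-\lambda a_{\alpha'',v',l}-\frac\lambda Q\sum_{l'\in C_{v'}}a_{\alpha',v,l'}\,;\ e_\alpha\Big).$$

4. For each child $\delta$ of a node $\alpha$, the points $(a_{\delta,v,l};e_\alpha-e_\delta)/\sqrt2$ and $(0;e_\alpha+e_\delta)/\sqrt2$.

5. For each root $\alpha$, the point $(-a_{\alpha,v_0,l_*};(1+w)e_\alpha)$.

The numbers of points and of wires are $O(n+k\tau Q^2M^4)$, which is less than $m$. Only the displayed points of type 2 depend on the $\phi_j$. Thus property (i) holds. The next two lemmas give (ii), with $f_0=k\epsilon$.

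**Lemma 5.2** *If $v_J$ is odd, then $f^*\ge5k\epsilon$.*

**Proof:** Let $(A,B)$ be feasible and put $s_i:=1-A_{ii}$. The points of type 1 give $s_i\ge0$. Also $f(A)\ge2(k-\mathrm{Tr}A)=2\sum_is_i$.

A point $(z;e_\alpha)$ gives $e_\alpha^TBz\le s_\alpha$. For the two points of type 4, add the inequalities $y^T(Ay+Bz)\le1$. The off-diagonal entry of $A$ cancels, leaving

$$e_\alpha^TBa_{\delta,v,l}\le e_\delta^TBa_{\delta,v,l}+2s_\alpha+2s_\delta.\tag{5.8}$$

Define

$$\rho_\alpha:=2s_\alpha+\max\{e_\alpha^TBa_{\alpha,v,l}:v\in V,\ l\in C_{G_\alpha(v)}\}.$$

At a leaf, follow the points of type 2 starting from $(v,l)$. Each of the $\tau$ differences is at most $s_\alpha/\tau$, and the final value is at most $s_\alpha$. So $\rho_\alpha\le4s_\alpha$.

At an internal node, use the point of type 3 with $v'=G_{\alpha'}(v)$. All the children's wires in that point occur in the maxima defining $\rho_{\alpha'}$ and $\rho_{\alpha''}$. Hence (5.8) gives

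$$\rho_\alpha\le(3+4\lambda)s_\alpha+\lambda(\rho_{\alpha'}+\rho_{\alpha''}).$$

Since $\lambda\le3/2$ and $\lambda^D\le\exp(1/2)$, the value of $\rho$ at a root is at most $15$ times the sum of the $s_\alpha$ over its tree.

Now $l_*\in C_{v_J}$, so the point of type 5 shows that $\rho\ge w$ at every root. Therefore

$$f(A)\ge2\cdot\frac k{4q}\cdot\frac w{15}\ge5k\epsilon.\qquad\square$$

**Lemma 5.3** *If $v_J$ is even, then $f^*\le k\epsilon$ with probability at least $0.95$.*

**Proof:** Call the wires $(\alpha,v_\alpha,l)$ with $l\notin C_{G_\alpha(v_\alpha)}$ *active*. At a leaf, also call $(\alpha,i,F_{\alpha,i}\circ\dots\circ F_{\alpha,1}(v_\alpha),l)$ active for the same labels. For an active wire $\nu$ at node $\alpha$, set

$$t_\nu:=w\big(e_\alpha+(1-\gamma)e_{\mathrm{parent}(\alpha)}\big),$$

omitting the second term at a root. For all other wires set $t_\nu:=0$.

Define the *ideal residual* of a point $(\sum_\nu c_\nu a_\nu;y)$ to be $y+\sum_\nu c_\nu t_\nu$. It has at most four nonzero coordinates. We claim that its norm is at most $1$. This is clear when $z=0$.

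For type 2 the ideal residual is $e_\alpha$. Indeed, the two wires in a difference are both active or both inactive, since $F_{\alpha,i}$ is a bijection, and $(\alpha,\tau,v,l)$ is inactive when $l\in C_v$. For type 5 it is again $e_\alpha$, since $l_*\notin C_{v_J}$. For type 4 its squared norm is either $1$ or

$$\tfrac12\big((1+(1-\gamma)w)^2+(1-w)^2\big)\le1-\gamma w+w^2\le1.$$

For type 3, let $\chi\in\{0,1\}$ indicate whether $(\alpha,v,l)$ is active. Let $\psi\in[0,2]$ be the corresponding indicator for $(\alpha'',v',l)$, plus the fraction of active wires among the $(\alpha',v,l')$, $l'\in C_{v'}$.

We have $\psi\ge(1-\gamma)\chi$. To see this, suppose $\chi=1$. If $v'=G_{\alpha'}(v)$, the wire at $\alpha''$ is active. Otherwise all but $\gamma Q$ of the labels in $C_{v'}$ lie outside $C_{G_{\alpha'}(v)}$, and their wires are active.

Write the ideal residual as $e_\alpha+d$. Since $\gamma\le1/8$,

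$$e_\alpha^Td=w\big(\chi-\lambda(1-\gamma)\psi\big)\le-\gamma w\psi,\qquad\|d\|\le\sqrt2\,w(\chi+\lambda\psi)\le4w\psi.$$

So $\|e_\alpha+d\|^2\le1-2\gamma w\psi+16w^2\psi^2\le1$, and the claim is proved.

Now take $B:=r^{-1}\sum_\nu t_\nu a_\nu^T$. In any given coordinate, at most $5\tau Q^2$ of the $t_\nu$ are nonzero. Conditionally on $a_\nu$, a coordinate of $Ba_\nu-t_\nu$ is therefore a sum of at most $5\tau Q^2r$ independent symmetric terms, each of magnitude at most $w/r$. By Hoeffding's inequality, its magnitude exceeds $w(10\tau Q^2\ell/r)^{1/2}$ with probability at most $2m^{-5}$. With probability at least $0.95$ this happens for no wire and no coordinate.

Every point has $\sum_\nu|c_\nu|\le4\tau$. So each coordinate of $y+Bz$ differs from that of the ideal residual by at most $\eta$, where

$$\eta^2:=160\tau^3Q^2w^2\ell/r=O(\tau^3q^2\epsilon^2\ell^5/n)=O(c_1\epsilon/k).$$

Because $1/k\le\epsilon/\epsilon_0$, we also have $\eta=O(\sqrt{c_1}\,\epsilon)$. For small $c_1$ it follows that

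$$\|y+Bz\|^2\le1+4\eta+k\eta^2\le1+\epsilon.$$

The points $(e_j/n;0)$ satisfy this bound too, since the entries of $B$ have magnitude at most $5\tau Q^2w/r\le1$. Thus $(I,B)/\sqrt{1+\epsilon}$ is feasible, and $f^*\le k\ln(1+\epsilon)$. □

### 5.3 The case $k>n/2$

Here $R\le\sqrt{2/\epsilon}$, and there may be no nuisance directions at all. We build an MVEE instance of dimension at most $\epsilon_0/\epsilon$ whose value depends on the parity of $v_J$ by at least a constant, and then take copies of it. The signal is now carried by off-diagonal entries of $A^2$.

**Parameters.** Let

$$J:=\left\lfloor\frac{\sqrt{\epsilon_0/\epsilon}}{1400\,\ell^2}\right\rfloor\ge1,\qquad w:=\frac1{240J\ell},$$

and let $Q$ be the power of four with $\ell/w\le Q<4\ell/w$. The dimension is

$$k_0:=(J+2)Q+Q^2\le2Q^2\le\epsilon_0/\epsilon\le k.$$

Denote the coordinate vectors by $e_{j,p}$ for $0\le j\le J+1$, $1\le p\le Q$, and by $e'_{i,i'}$ for $1\le i,i'\le Q$.

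**Vectors.** As in the construction of Steiner frames [9], we place the rows of a $Q\times Q$ Hadamard matrix $W$ on sparse supports. For $0\le j\le J$ and $v\in V$, choose independent uniformly random maps $\sigma_{j,v}$ of $\{1,\dots,Q\}$ into itself, and set

$$a_{j,v,p}:=Q^{-1/2}\sum_{i=1}^QW_{pi}\,e'_{i,\sigma_{j,v}(i)}.$$

Then $\sum_pa_{j,v,p}a_{j,v,p}^T$ is the diagonal projection onto the common support of these $Q$ vectors.

Two given maps agree in $\ell$ or more places with probability at most $1/\ell!\le m^{-5}$. The same bound holds for the probability that a given coordinate lies in $\ell$ or more of the supports belonging to $(0,v_0),\dots,(J,v_J)$. So with probability at least $0.95$,

$$0\le a_{j,v,p}^Ta_{j',v',p}\le w\qquad\text{whenever }(j,v)\ne(j',v'),\tag{5.9}$$

$$\sum_{j,p}a_{j,v_j,p}a_{j,v_j,p}^T\ \text{ is diagonal, with entries at most }\ell.\tag{5.10}$$

**Points.** We suppress the index $p$; everything below is included for each $p$. The instance contains the unit vectors in the following directions:

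1. all coordinate vectors and all $a_{j,v}$;

2. $c+c'-c''$ and $c+c''$, for each triple $(c,c',c'')$ of the form $(a_{j-1,v},e_j,a_{j,F_j(v)})$ with $1\le j\le J$, or $(e_j,a_{j,v},e_{j+1})$ with $0\le j\le J$;

3. $a_{J,v}+e_{J+1}$, for each odd $v$.

It also contains the point $(e_0-a_{0,v_0})/\sqrt{2-2w}$. All these directions are nonzero, and there are $O(k_0M^2)$ points.

**Lemma 5.4** *Assume (5.9) and (5.10). The value of this MVEE instance is at least $2Qw/(5\ell)$ if $v_J$ is odd, and at most $Qw/(5\ell)$ if $v_J$ is even.*

**Proof:** Write $A^2=I+H$, $[c,c']:=c^THc'$ and $s(c):=-[c,c]$. The constraints say that $s(c)\ge0$ for each listed direction $c$, and that $s(e_0-a_{0,v_0})\ge2w$. For each $p$, consider the *chain*

$$e_0,\ a_{0,v_0},\ e_1,\ a_{1,v_1},\ \dots,\ a_{J,v_J},\ e_{J+1}.$$

Suppose first that $v_J$ is odd and $A$ is feasible. Any three consecutive members of a chain form a triple. Adding its two constraints gives

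$$2s(c)+s(c')+2s(c'')-2[c,c']+2[c',c'']\ge0.$$

The constraints at the two ends of the chain are

$$s(e_0)+s(a_{0,v_0})+2[e_0,a_{0,v_0}]\ge2w,\qquad s(a_{J,v_J})+s(e_{J+1})-2[a_{J,v_J},e_{J+1}]\ge0.$$

When we add all of these, the mixed terms cancel, and we get $5\sum_{c\in\text{chain}}s(c)\ge2w$. Sum over $p$, using (5.10) and the fact that $H$ has a nonpositive diagonal. This gives $-5\ell\,\mathrm{Tr}H\ge2Qw$. The first assertion follows from $f(A)=-\ln\det(I+H)\ge-\mathrm{Tr}H$.

Suppose now that $v_J$ is even. Take

$$H:=w\sum_{\{c,c'\}}(cc'^T+c'c^T)-4w^2\sum_{j,p}e_{j,p}e_{j,p}^T,$$

where the first sum is over consecutive pairs in all $Q$ chains. The form $[\cdot,\cdot]$ vanishes on the span of the $e'_{i,i'}$. On the span of the $e_{j,p}$ it is $-4w^2$ times the inner product. By (5.9), for $j'\in\{j-1,j\}$ and a common $p$,

$$0\le[e_j,a_{j',v}]-w\,\mathbf{1}\{v=v_{j'}\}\le2w^2.$$

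The two indicators associated with a triple are equal, so

$$s(c+c'-c'')\ge4w^2-2\big([c,c']-[c',c'']\big)\ge0.$$

For odd $v$ we have $v\ne v_J$, so $s(a_{J,v}+e_{J+1})\ge4w^2-4w^2=0$. Also $s(e_0-a_{0,v_0})\ge2w$. The remaining constraints are immediate.

By (5.10), $\|H\|_2\le2w\sqrt\ell+4w^2\le1/2$, so $I+H\succ0$. Moreover $-\mathrm{Tr}H=4w^2(J+2)Q$ and $\|H\|_F^2\le9w^2(J+2)Q$. Hence

$$-\ln\det(I+H)\le-\mathrm{Tr}H+\|H\|_F^2\le39JQw^2\le\frac{Qw}{5\ell}.\qquad\square$$

To finish, place $\lfloor k/k_0\rfloor$ identical copies of this instance in disjoint groups of $y$-coordinates, and add the unused coordinate vectors of $\mathbf{R}^n$. Then $f^*$ is the sum of the values of the copies. One inequality follows by taking $A$ block diagonal and $B=0$. The other holds because $\det A^2$ is at most the product of the determinants of the diagonal blocks of $A^2$.

Since $Qw\ge\ell$, the bounds for the two parities differ by at least $k/(10k_0)\ge4k\epsilon$. There are $O(n+kM^2)$ points, and property (i) is clear from the construction. This completes the proof of Proposition 5.1.

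## 6 Discussion and conclusions

In the range of Theorem 2.1(b), the number of passes is governed, up to logarithms, by $\epsilon$ and by the fraction $k/n$ of parameters that are of interest. Nuisance parameters are essentially free when they form a fraction of the total bounded away from one. Otherwise, at fixed accuracy, they cost a factor of about $(n/k)^{1/3}$.

Several questions remain. For $\epsilon<\epsilon_0/k$, the upper bound still holds, but our lower bound stays at $\min\{n^{1/2},(nk)^{1/3}\}$ up to logarithms, and the two need not match. Algorithm 1 certifies a small duality gap; it does not deliver the stronger pointwise variance conditions used as the stopping rule in [1]. Finally, we have counted passes and not arithmetic operations, and our constants are large. Whether widening and averaging the cylinders helps in practice has not been tested.

## 7 Appendix

### 7.1 Memory and precision in Algorithm 1

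We may take $1/\epsilon$ to be an integer. In Step 2, maximize $\Psi((1-\theta)u^{t-1}+v)-(1-\eta/2)e^Tv$ instead. At the maximizer, $h_i\le1-\eta/2$ on $S_t$, with equality where $v_i>0$, and all weights lie in $[\exp(-2L),2]$.

Changing all weights by a relative amount at most $\delta\le1/2$ changes $\zeta_i$ and $\omega_i+\zeta_i$ by a relative amount $O(\delta)$. Both are at most $\exp(2L)$ by (3.3). Hence rounding $v$ down to $O(L)$ binary digits changes each $h_i$ by at most $\eta/2$, and meets the requirements of Step 2. Such a vector can be found in polynomial memory, even by exhaustive search, although one would naturally use a convex programming method.

The algorithm stores $XX^T$, the samples and the vectors $v^t$. These determine $K_t$, $E_t$ and $P_t$, which are rational matrices of polynomial size. The counts $c_i$ are recomputed as each point arrives, and the sample is drawn by weighted reservoir sampling, as in [3].

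In Step 3, replace $\hat K_t^{-1/2}$ by a rational $G_t\succ0$ of polynomial size with

$$(1-\epsilon/8)\hat K_t^{-1}\preceq G_t^2\preceq\hat K_t^{-1}.$$

Lemma 4.4 is unaffected, and the bound in Lemma 4.3 increases by at most $k\epsilon/4$.

### 7.2 Proof of Lemma 5.1

Fix the auxiliary data and the random bits of the algorithm, and suppose that it makes exactly $J-1$ passes. Write $v_j=(i_j,i_{j+1})$, so that $i_0=i_1=0$ and $i_{j+1}=i_{j-1}+\phi_j(i_j)$.

Form a transcript by recording the memory state after every block. In pass $j$, also record $i_{j+1}$ after block $j$. The transcript has at most $I:=J^2(S+\ell)$ bits. Each entry is a function of the earlier entries and of a single $\phi_j$. By induction, the $\phi$'s are independent given any initial segment, and an entry changes the conditional law only of the function on which it depends.

Let $\Gamma_j$ be the transcript just before block $j$ is read in pass $j$, with $\Gamma_J$ the whole transcript. It determines $i_0,\dots,i_j$. Let $\delta_j$ be the expected total variation distance between the law of $i_{j+1}$ given $\Gamma_j$ and the uniform law. Since $\Gamma_1$ is independent of $\phi_1$, we have $\delta_1=0$.

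Let $d(\Gamma_j,i)$ be the distance from uniform of the law of $\phi_{j+1}(i)$ given $\Gamma_j$. Block $j+1$ is not read between $\Gamma_j$ and $\Gamma_{j+1}$, so $\phi_{j+1}$ has the same law given either. Therefore

$$\delta_{j+1}=\mathbf{E}\,d(\Gamma_j,i_{j+1})\le\delta_j+\frac1M\sum_i\mathbf{E}\,d(\Gamma_j,i).$$

The $M$ values of $\phi_{j+1}$ are independent, so their mutual informations with $\Gamma_j$ sum to at most $I$. By the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{I/M}$. Thus $\delta_J\le J\sqrt{I/M}$. The answer of the algorithm is a function of $\Gamma_J$, so it equals the parity of $i_{J+1}$ with probability at most $\frac12+\delta_J$. □

## References

[1] S. D. Ahipaşaoğlu and M. J. Todd, A modified Frank-Wolfe algorithm for computing minimum-area enclosing ellipsoidal cylinders: theory and algorithms, Computational Geometry, 46, 494-519 (2013)

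[2] S. Assadi, A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching, Symposium on Simplicity in Algorithms (2024); arXiv:2307.02968

[3] S. Assadi, N. Karpov and Q. Zhang, Distributed and streaming linear programming in low dimensions, Symposium on Principles of Database Systems (2019); arXiv:1903.05617

[4] C. L. Atwood, Sequences converging to D-optimal designs of experiments, The Annals of Statistics, 1, 342-352 (1973)

[5] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, Symposium on Theory of Computing (2011)

[6] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, Journal of the ACM, 42, 488-499 (1995)

[7] M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang, A near-optimal algorithm for approximating the John ellipsoid, Conference on Learning Theory, 849-873 (2019)

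[8] N. Doikov and Yu. Nesterov, Affine-invariant contracting-point methods for convex optimization, Mathematical Programming, 198, 115-137 (2023)

[9] M. Fickus, D. G. Mixon and J. C. Tremain, Steiner equiangular tight frames, Linear Algebra and its Applications, 436, 1014-1027 (2012)

[10] D. Haussler and E. Welzl, $\epsilon$-nets and simplex range queries, Discrete and Computational Geometry, 2, 127-151 (1987)

[11] A. Jambulapati, Y. P. Liu and A. Sidford, Improved iteration complexities for overconstrained $p$-norm regression, Symposium on Theory of Computing (2022)

[12] E. Läuter, Experimental design in a class of models, Mathematische Operationsforschung und Statistik, 5, 379-398 (1974)

[13] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, SIAM Journal on Computing, 22, 211-219 (1993)

[14] N. Nisan and A. Wigderson, Hardness vs randomness, Journal of Computer and System Sciences, 49, 149-167 (1994)

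[15] W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, Journal of Computer and System Sciences, 4, 177-192 (1970)

[16] S. D. Silvey and D. M. Titterington, A geometric approach to optimal design theory, Biometrika, 60, 21-32 (1973)

[17] D. P. Woodruff and T. Yasuda, John ellipsoids via lazy updates, arXiv:2501.01801 (2025)
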